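\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.08in]{geometry}
\usepackage{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\z{\mathbf{z}}
\newcommand\w{\mathbf{w}}
\newcommand\bv{\mathbf{v}}
\newcommand\e{\mathbf{e}}
\newcommand\1{\mathbf{1}}
\newcommand\id{\mathrm{Id}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\title[Derivative cones by completing squares]{Derivative cones of polyhedral
cones by completing squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{hyperbolic polynomials, derivative cones, spectrahedra, Rolle's
theorem, sums of squares}
\subjclass[2020]{90C22, 52A20, 15A63}

\begin{document}

\begin{abstract}
    The first derivative cone of a polyhedral cone is cut out by an explicit
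    linear matrix inequality. This theorem of Sanyal is usually obtained by
    evaluating a determinant. In this note we deduce it from Rolle's theorem
    by completing squares. The argument needs neither determinants nor the
    spectral theorem, and it produces a sum of squares for each point of the
    cone and a violated inequality for each point outside. We also give a
    short proof, without matroids, of Sanyal's result that higher polars need
    not be determinantal.
\end{abstract}

\maketitle

\section{Introduction}

Let $p$ be a real form on $\R^n$ and let $\e$ be a point with $p(\e) > 0$. One
calls $p$ \emph{hyperbolic} with respect to $\e$ if $t \mapsto p(\x - t\e)$ is
real-rooted for each $\x \in \R^n$. The \emph{hyperbolicity cone}
$\Lambda_{p,\e}$ is the closure of the connected component of $\e$ in
$\{p \neq 0\}$. It is convex by a theorem of G\r{a}rding~\cite{garding}, and
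such cones have been used in optimization since the work of
G\"uler~\cite{guler}. Products of linear forms give the \emph{polyhedral}
cones. If $B(\x)$ is a real symmetric matrix of linear forms with
$B(\e) \succ 0$, then $\det B(\x)$ gives the \emph{spectrahedral} cone
$\{\x : B(\x) \succeq 0\}$. The generalized Lax conjecture predicted that
there are no other hyperbolicity cones. Two recent preprints present a
counterexample~\cite{openai} and a proof for strictly hyperbolic
polynomials~\cite{kn}.

Hyperbolicity survives differentiation in the direction $\e$. The
\emph{polars}
\[
    R^i_\e p(\x) \ = \ \frac{d^i}{dt^i}\, p(\x + t\e) \Big|_{t=0}
\]
therefore have hyperbolicity cones $\Lambda^i_{p,\e}$ of their own, the
\emph{derivative cones} studied by Renegar~\cite{renegar}.
Sanyal~\cite{sanyal} proved that the first derivative cone of a polyhedral
cone is spectrahedral. This was extended to higher derivatives by
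Br\"and\'en~\cite{branden}, to first derivatives of spectrahedral cones by
Saunderson~\cite{saunderson}, and to all derivatives of spectrahedral cones by
Kummer~\cite{kummer}. The purpose of this note is to give a more elementary
proof of the original theorem.

\begin{thm}[Sanyal]\label{thm:main}
    Let $\ell_1,\dots,\ell_d$ be $d \ge 2$ linear forms on $\R^n$ with
    $\ell_i(\e) = 1$ for all $i$, and let $p = \ell_1 \cdots \ell_d$. The
    first derivative cone of $P = \{\x : \ell_1(\x),\dots,\ell_d(\x) \ge 0\}$
    is
    \[
        \Lambda^1_{p,\e} \ = \ \{\x \in \R^n : A(\x) \succeq 0\},
        \qquad
        A(\x) \ = \ \mathrm{diag}\bigl(\ell_1(\x),\dots,\ell_{d-1}(\x)\bigr)
        + \ell_d(\x)\, J,
    \]
    where $J$ denotes the all-ones matrix.
\end{thm}

For $d = 1$ the polar is constant and the matrix is empty, so there is nothing
to prove. The matrix $A(\x)$ represents the quadratic form
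$\sum_i \ell_i(\x) y_i^2$ on the hyperplane $\sum_i y_i = 0$. At a boundary
point of the derivative cone, at most one coefficient of this form is
negative, and we absorb that term into the others. An example shows how.

\begin{example}
    Let $P = \R^4_{\ge 0}$ and let $\e = \1$ be the all-ones vector. The first
    polar vanishes at $\x = (-1,2,3,6)$ because
    $\frac12 + \frac13 + \frac16 = 1$. For the same reason,
    \[
        -y_1^2 + 2y_2^2 + 3y_3^2 + 6y_4^2 \ = \
        2\Bigl(y_2 + \frac{y_1}{2}\Bigr)^2 +
        3\Bigl(y_3 + \frac{y_1}{3}\Bigr)^2 +
        6\Bigl(y_4 + \frac{y_1}{6}\Bigr)^2
    \]
    whenever $y_1 + y_2 + y_3 + y_4 = 0$. Hence $A(\x) \succeq 0$. All three
    squares vanish at $\y = (6,-3,-2,-1)$, and this vector shows that
    $A(\x - t\e) \not\succeq 0$ for every $t > 0$. \hfill $\diamond$
\end{example}

Sanyal establishes, along with Theorem~\ref{thm:main}, the identity
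\begin{equation}\label{eqn:det}
    \det A(\x) \ = \ R^1_\e p(\x),
\end{equation}
which we recover as a by-product. He also shows that it has no analogue for
higher polars. The polars of $x_1 \cdots x_d$ in the direction $\1$ are
positive multiples of the elementary symmetric polynomials $E_k$, and the
precise statement is as follows.

\begin{thm}[Sanyal]\label{thm:higher}
    For $2 \le k \le d-2$, there is no real symmetric matrix $B(\x)$ of linear
    forms with $B(\1) \succ 0$ and $\det B(\x) = E_k(x_1,\dots,x_d)$.
\end{thm}

The proofs of Theorem~\ref{thm:main} known to us first
establish~\eqref{eqn:det} and then pass from the determinant of a symmetric
matrix to its semidefiniteness. Sanyal, following Choe, Oxley, Sokal and
Wagner~\cite{cosw}, applies the Cauchy--Binet formula to a unimodular
realization of a uniform matroid. Saunderson and Parrilo~\cite[Lemma~1]{sp}
identify the determinant as a symmetric multiaffine form. One can also apply
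the matrix-tree theorem to a cycle, or use the formula for the determinant of
a rank-one update. Some of these proofs are already short, and our saving lies
in the tools rather than in the number of lines. Both steps are replaced by a
single identity, \eqref{eqn:squares} below, which is checked by expanding a
square and certifies both inclusions at once.

The ingredients of our argument are classical. The statement of
Lemma~\ref{lem:min} is a consequence of the known description of the critical
points of a polynomial as eigenvalues of a compression; see
Davis~\cite{davis}, Pereira~\cite{pereira}, Malamud~\cite{malamud},
and~\cite{sp}. The minimizing vector is familiar from the secular equation of
Golub~\cite{golub}. Our completion of squares is a form of the Cauchy--Schwarz
estimate that Caffarelli, Nirenberg and Spruck~\cite[p.~299]{cns} and
Yuan~\cite[Lemma~2.1]{yuan} apply to a diagonal form with one negative
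coefficient. What we have not found elsewhere is the direct proof of
Theorem~\ref{thm:main} obtained by making this estimate at the least root of
the polar, where it is sharp. No result from these papers is assumed below.

\section{Proofs via completing squares}

Write $q = R^1_\e p$. Since $\ell_i(\e) = 1$, we have
\begin{equation}\label{eqn:polar}
    q(\x - t\e) \ = \ -\frac{d}{dt} \prod_{i=1}^d \bigl(\ell_i(\x) - t\bigr)
    \ = \ \sum_{i=1}^d \prod_{j \neq i} \bigl(\ell_j(\x) - t\bigr).
\end{equation}
Let $\lambda(\x)$ be the least root of this polynomial in $t$, and let
$H = \{\y \in \R^d : y_1 + \cdots + y_d = 0\}$.

\begin{lem}\label{lem:min}
    For every $\x \in \R^n$,
    \[
        \lambda(\x) \ = \ \min \Bigl\{ \sum_{i=1}^d \ell_i(\x)\, y_i^2 \ : \
        \y \in H, \ \sum_{i=1}^d y_i^2 = 1 \Bigr\}.
    \]
\end{lem}

\begin{proof}
    Put $a_i = \ell_i(\x)$ and $b_i = a_i - \lambda(\x)$. By symmetry we may
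    assume $a_1 \le \cdots \le a_d$.

    If $a_1 < a_2$, then~\eqref{eqn:polar} is positive for $t \le a_1$, so
    Rolle's theorem gives $a_1 < \lambda(\x) < a_2$. Setting $t = \lambda(\x)$
    in~\eqref{eqn:polar} yields $\sum_i 1/b_i = 0$, and we let
    $w_i = b_1/b_i$. If $a_1 = a_2$, then $\lambda(\x) = a_1$, and we let
    $\w = (1,-1,0,\dots,0)$. In both cases $b_2,\dots,b_d \ge 0$ and
    \[
        \w \in H, \qquad w_1 = 1, \qquad b_i w_i = b_1 \quad\text{for all } i.
    \]
    Hence, for every $\y \in H$,
    \begin{equation}\label{eqn:squares}
        \sum_i b_i (y_i - y_1 w_i)^2
        \ = \ \sum_i b_i y_i^2 - 2 b_1 y_1 \sum_i y_i + b_1 y_1^2 \sum_i w_i
        \ = \ \sum_i b_i y_i^2 .
    \end{equation}
    On the left, the term $i = 1$ is zero and the others are nonnegative. Thus
    $\sum_i a_i y_i^2 \ge \lambda(\x) \sum_i y_i^2$, with equality for
    $\y = \w$.
\end{proof}

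\begin{proof}[Proof of Theorem~\ref{thm:main}]
    As $\y$ runs through $H$, the vector $\z = (y_1,\dots,y_{d-1})$ runs
    through $\R^{d-1}$, and $\z^T J \z = y_d^2$. So
    $\z^T A(\x) \z = \sum_{i=1}^d \ell_i(\x) y_i^2$, and by the lemma
    \[
        A(\x) \succeq 0 \quad \Longleftrightarrow \quad \lambda(\x) \ge 0.
    \]
    The condition on the right is the usual description of the hyperbolicity
    cone of $q$ by roots. It too can be read off from the lemma. Being a
    minimum of linear forms, $\lambda : \R^n \to \R$ is concave and hence
    continuous. So $\{\lambda > 0\}$ is an open convex set, and it contains
    $\e$. The polar $q$ has no zero in this set and vanishes on its boundary,
    where $\lambda = 0$. The set is therefore the component of $\e$ in
    $\{q \neq 0\}$. Its closure is $\{\lambda \ge 0\}$ because
    $\lambda(\x + t\e) = \lambda(\x) + t$.
\end{proof}

The remaining roots of the polar give~\eqref{eqn:det}. Both sides are
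polynomials in the $\ell_i$, so we may take $\ell_i(\x) = x_i$ and $\e = \1$,
and by continuity we may assume that the $x_i$ are distinct. By Rolle's
theorem, \eqref{eqn:polar} has $d-1$ distinct roots $\mu$, none equal to an
$x_i$, and each satisfies $\sum_{i=1}^d (x_i - \mu)^{-1} = 0$. This equation
says that $A(\x - \mu\1)$ annihilates the vector $((x_i - \mu)^{-1})_{i<d}$.
Thus $\det A(\x - t\1)$ and $q(\x - t\1)$ have $d-1$ roots in common. Since
$\det(\id + J) = d$, they also share the leading term $d\,(-t)^{d-1}$, and so
they are equal.

We close with the higher polars, for which it suffices to compare the ranks of
two quadratic forms. Comparing ranks of Hessians is a familiar way to obstruct
determinantal representations, as in Mignon and Ressayre~\cite{mr}. Reading a
nullity from an order of vanishing is also a step in Sanyal's proof.

\begin{proof}[Proof of Theorem~\ref{thm:higher}]
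    Let $m = d-k+2 \ge 4$, and let $\bv \in \R^d$ consist of $m$ zeros
    followed by $k-2$ ones. Every monomial of $E_k$ contains at least two of
    the first $m$ variables, and those with exactly two contain all of the
    last $k-2$. Hence
    \begin{equation}\label{eqn:taylor}
        E_k(\bv + t\x) \ = \ t^2 E_2(x_1,\dots,x_m) + O(t^3).
    \end{equation}
    Suppose that $B(\x)$ exists. Comparing degrees shows that it has order
    $k$. After a congruence we have $B(\1) = \id$,
    $B(\bv) = \mathrm{diag}(\beta_1,\dots,\beta_k)$ and $\det B = c\,E_k$
    with $c > 0$. By~\eqref{eqn:taylor} with $\x = \1$, the polynomial
    $\prod_i (\beta_i + t)$ vanishes to order exactly two at $t = 0$. So
    exactly two of the $\beta_i$ are zero, say $\beta_1$ and $\beta_2$. Divide
    the first two rows of $B(\bv) + tB(\x)$ by $t$ and set $t = 0$. The
    resulting matrix is block triangular, and~\eqref{eqn:taylor} gives
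    \[
        c\, E_2(x_1,\dots,x_m) \ = \
        \beta_3 \cdots \beta_k \bigl( B_{11}(\x) B_{22}(\x) - B_{12}(\x)^2
        \bigr).
    \]
    The right side is a quadratic form in three linear forms, so its rank is
    at most $3$. The Hessian of $E_2(x_1,\dots,x_m)$ is the invertible matrix
    $J - \id$ of order $m \ge 4$. This is a contradiction.
\end{proof}

\end{document}
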